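\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\id}{\mathbf 1}

\title{Time-Inconsistent Stochastic Linear--Quadratic Control\\ with a Scalar State and Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study open-loop equilibria of the time-inconsistent stochastic linear--quadratic (LQ) problem of Hu, Jin and Zhou when the state is one dimensional and the coefficients are bounded adapted processes. Under positivity and nondegeneracy conditions and any one of three structural hypotheses, we prove that on every time horizon there is exactly one equilibrium, and that it is an affine feedback. The result contains both existence theorems of Hu, Jin and Zhou. As an application, we solve the mean--variance problem with wealth-dependent risk aversion in an incomplete market with a random interest rate, provided the expected growth factor of the bank account has bounded volatility. Two examples show that restrictions of this kind are needed. Equilibria may fail to exist in a variance minimization problem with a single random coefficient, and also in a complete market whose interest rate is merely bounded.
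\end{abstract}

\section{Introduction}

Dynamic programming rests on the fact that a plan which is optimal today is still optimal tomorrow. This fails when the objective contains a variance, or when it depends on the state at which it is evaluated. Both features are present in mean--variance portfolio selection with wealth-dependent risk aversion \cite{BMZ}. Following Strotz \cite{S}, one then looks for an equilibrium, that is, a control from which the controller never gains by deviating for an instant.

Hu, Jin and Zhou \cite{HJZ} introduced open-loop equilibria for a stochastic LQ problem with these two features. They showed that a solution to a certain flow of forward--backward stochastic differential equations (FBSDEs) yields an equilibrium. They solved the flow in two situations. In the first, the state is scalar, all coefficients are deterministic, and one of three sets of conditions holds \cite[Theorem 4.4]{HJZ}. The second is a complete market with a deterministic interest rate and a random risk premium \cite[Theorem 5.4]{HJZ}. They left solvability with random coefficients open, even for a scalar state.

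In \cite{HJZ2} the same authors proved that their condition is necessary and that these two equilibria are unique. Hu, Huang and Li \cite{HHL} added cone constraints, keeping the interest rate deterministic. Wei and Wang \cite{WW} and Wang \cite{W} allowed a random interest rate in the mean--variance model, but then the risk aversion has to be constant. Hamaguchi \cite{H} solved a general class of flows on short horizons. On long horizons one meets non-symmetric Riccati systems; see Yong \cite{Y}, and L\"u, Ma and Wang \cite{LMW}, who list existence for such systems as a major open question. In the market of \cite{HJZ} the two stochastic Riccati equations happen to coincide, so a scalar theory applies. In general they form a coupled quadratic system.

In this paper we solve that system for a scalar state, on an arbitrary horizon and with no Markov assumption. Our main result, Theorem \ref{main}, gives existence and uniqueness among all square-integrable controls. Apart from positivity, nondegeneracy and some sign conditions on the weights, it requires one of the following.
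\begin{itemize}
\item The state does not enter the diffusion term, and the control acts on the drift through a bounded risk premium. The growth rate of the state may be random, provided its expected growth factor has bounded volatility.
\item The growth rate is deterministic, and the effect of the control on the drift makes a uniformly acute angle with its effect on the covariance with the state-dependent noise.
\item The growth rate is deterministic, the terminal cost is convex, and the unhedged part of the state-dependent noise is orthogonal to the noise that drives the coefficients. If state-dependent noise is present, the risk premium is bounded.
\end{itemize}
These hypotheses cover every case solved in \cite{HJZ}, and the first two do not need a convex cost. The first one yields a unique mean--variance equilibrium when a random interest rate, a wealth-dependent risk aversion and market incompleteness occur together (Theorem \ref{mv}).

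One cannot simply allow random coefficients in the statements of \cite{HJZ}. Case (i) of \cite[Theorem 4.4]{HJZ} does remain true for random coefficients, the growth rate being deterministic as in that paper. Cases (ii) and (iii) become false (Theorem \ref{ex1}). So does \cite[Theorem 5.4]{HJZ} if the interest rate is only assumed bounded and adapted (Theorem \ref{ex2}).

We proceed by local solution and continuation, as in the method of decoupling fields \cite{MWZZ}. Obtaining a Riccati solution as the quotient of the adjoint process by the state is an idea from classical LQ theory with random coefficients \cite{T,SXY}. The main new ingredient is a set of a priori bounds that compare the two Riccati unknowns. One of them extends a ratio estimate of \cite{HJZ}. The other two are of a different kind and do not use convexity.

Section 2 states the problem, and Section 3 reduces it to a single FBSDE. Section 4 contains the main theorem and the first counterexample. Section 5 treats the mean--variance model, and Section 6 lists what remains open.

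\section{Problem Setting}

Let $W=(W^1,\dots,W^d)'$ be a Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. All processes are progressively measurable, and relations between them hold $dt\times d\mathbb P$-almost everywhere. A prime denotes transposition, and $\cS(K)=\frac12(K+K')$. We write $L^2_\cF$ for the space of square-integrable processes. A process $z$ is called BMO if $\E[\int_\tau^T|z_s|^2ds\,|\,\cF_\tau]$ is bounded uniformly in the stopping time $\tau$. The stochastic exponential of $\int z'dW$ is then a uniformly integrable martingale \cite[Theorem 2.3]{K}.

A control is a process $u\in L^2_\cF(0,T;\R^l)$. Its state is the real-valued solution of
\begin{equation}\label{state}
dX=(AX+B'u+b)\,dt+(CX+Du+\sigma)'dW,\qquad X_0=x_0 .
\end{equation}
The cost at time $t$ in state $x_t$ is
\begin{equation}\label{cost}
J(t,x_t;u)=\frac12\E_t\Big[\int_t^T(QX^2+u'Ru)\,ds+GX_T^2\Big]-\frac h2(\E_tX_T)^2-(\mu_1x_t+\mu_2)\E_tX_T .
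\end{equation}
The processes $A,B,C,D,Q,R$ are bounded, with values in $\R$, $\R^l$, $\R^d$, $\R^{d\times l}$, $\R$ and the symmetric $l\times l$ matrices. The processes $b$ and $\sigma$ belong to $L^2_\cF$. The weight $G$ is bounded and $\cF_T$-measurable, and $h,\mu_1,\mu_2$ are constants. We always assume that, for some $\delta>0$,
\begin{equation}\label{standing}
h\ge0,\qquad Q\ge0,\qquad R\succeq0,\qquad G\ge\delta,\qquad R+D'D\succeq\delta I .
\end{equation}
We speak of the \emph{standard case} when $\delta$ can be chosen so that also $R\succeq\delta I$.

\begin{definition}
A control $u$ with state $X$ is an \emph{equilibrium} if, for every $t\in[0,T)$ and every square-integrable $\cF_t$-measurable $v$ with values in $\R^l$,
\[
\liminf_{\varepsilon\downarrow0}\frac{J(t,X_t;u+v\id_{[t,t+\varepsilon)})-J(t,X_t;u)}{\varepsilon}\ge0\quad\text{a.s.},
\]
the lower limit being taken along an arbitrary sequence.
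\end{definition}

This is the definition of \cite{HJZ}, with the lower limit introduced in \cite{HJZ2}.

\section{Characterization of Equilibrium Controls}

Let $(\psi,\zeta)$ solve the linear backward equation (BSDE)
\begin{equation}\label{psi}
d\psi=-(A\psi+C'\zeta)\,dt+\zeta'dW,\qquad\psi_T=1 .
\end{equation}
By Girsanov's theorem, $\psi$ is positive and $\log\psi$ is bounded. If $A$ is deterministic, then $\psi_t=e^{\int_t^TA\,ds}$ and $\zeta=0$. If $C=0$, then $\psi_t=\E_te^{\int_t^TA\,ds}$.

Given a control $u$ with state $X$, let $(p,k)$ and $(Y,Z)$ solve
\begin{equation}\label{adj}
dp=-(Ap+C'k+QX)\,dt+k'dW,\quad p_T=GX_T;\qquad dY=Z'dW,\quad Y_T=X_T .
\end{equation}
Put
\[
\xi=B\psi+D'\zeta,\qquad\eta=hY+\mu_1X+\mu_2,\qquad\Lambda=Ru+Bp+D'k-\xi\eta .
\]
The flow of adjoint processes in \cite{HJZ} is $p(s;t)=p_s-\psi_s\eta_t$. The next result is \cite[Theorem 3.5]{HJZ2} when $A$ is deterministic; for necessity in a market with a random interest rate, see \cite{W}. We include a proof because we need it for random $A$.

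\begin{proposition}\label{char}
If $u$ is an equilibrium, then $\Lambda=0$. The converse holds when $\zeta$ is bounded.
\end{proposition}

\begin{proof}
Let $X+X^\varepsilon$ be the state of $u+v\id_{[t,t+\varepsilon)}$. Then $\E_t\sup_s|X^\varepsilon_s|^2\le c\varepsilon|v|^2$. It\^o's formula for $\psi X^\varepsilon$ and $pX^\varepsilon$ gives
\[
\E_tX_T^\varepsilon=v'\E_t\int_t^{t+\varepsilon}\xi\,ds,\qquad
\E_t\Big[GX_TX_T^\varepsilon+\int_t^TQXX^\varepsilon ds\Big]=v'\E_t\int_t^{t+\varepsilon}(Bp+D'k)\,ds .
\]
Hence the increment of the cost equals
\begin{equation}\label{expand}
v'\E_t\int_t^{t+\varepsilon}\big[\Lambda_s+\xi_s(\eta_s-\eta_t)\big]ds+q_\varepsilon-\frac h2\Big(v'\E_t\int_t^{t+\varepsilon}\xi\,ds\Big)^2,
\end{equation}
where $q_\varepsilon$ collects the remaining quadratic terms and $0\le q_\varepsilon\le c\varepsilon|v|^2$. Note that $\eta$ is continuous and $\E\sup_s\eta_s^2<\infty$.

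If $\Lambda=0$ and $\zeta$ is bounded, then \eqref{expand} is at least
\[
-c\varepsilon|v|\,\E_t\sup_{t\le s\le t+\varepsilon}|\eta_s-\eta_t|-c\varepsilon^2|v|^2 .
\]
This is $o(\varepsilon)$ a.s.\ by dominated convergence, so $u$ is an equilibrium.

Conversely, let $u$ be an equilibrium. Almost every $t$ is a Lebesgue point both of $s\mapsto\Lambda_s\in L^1(\Omega;\R^l)$ and of $s\mapsto\E|\xi_s|^2$. At such a $t$, the Cauchy--Schwarz inequality shows that
\[
\frac1\varepsilon\E_t\int_t^{t+\varepsilon}\big[\Lambda_s+\xi_s(\eta_s-\eta_t)\big]ds\longrightarrow\Lambda_t
\]
in $L^1$, and hence a.s.\ along a sequence. So $v'\Lambda_t+c|v|^2\ge0$ a.s.\ for all rational vectors $v$, which forces $\Lambda_t=0$.
\end{proof}

\section{Equilibrium When Coefficients Are Random}

For $m>0$ define $H(m)=(R/m+D'D)^{-1}$. We shall work under one of the following hypotheses.

\begin{itemize}
\item[(H1)] $C=0$, $B=D'\theta$ for a bounded process $\theta$, and $\zeta$ is bounded. Either we are in the standard case, or $\mu_1\ge0$.

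\item[(H2)] $A$ is deterministic, and there is a constant $\lambda>0$ such that
\begin{equation}\label{acute}
B'H(m)B\le\lambda\,B'H(m)D'C\qquad\text{for all }m>0 .
\end{equation}
Either we are in the standard case, or $\mu_1\ge0$.

\item[(H3)] $A$ is deterministic and $G\ge h$. For some $d_0\in\{0,\dots,d\}$, the data $B,C,D,Q,R,G$ depend only on $W^1,\dots,W^{d_0}$, and the first $d_0$ entries of $C-DH(m)D'C$ vanish for all $m>0$. In addition, one of the following holds:
\begin{itemize}
\item[(a)] we are in the standard case, $QD'D+|C|^2R+\mu_1\psi\,\cS(D'CB')\succeq0$, and either $C=0$ or $B=D'\theta$ for a bounded $\theta$;
\item[(b)] $R=0$, $\;Q+\mu_1\psi B'(D'D)^{-1}D'C\ge0$, and $Q+\mu_1\psi B'(D'D)^{-1}(B+D'C)\ge0$.
\end{itemize}
\end{itemize}

Here ``depends only on'' refers to the augmented filtration of the listed components, so $d_0=0$ means deterministic. One may take $d_0=d$ if $C=0$, or if $R=0$ and $C$ lies in the range of $D$. Condition \eqref{acute} holds if $B=\lambda_tD'C$ for a bounded process $\lambda_t\ge0$. For a single control it reads $B^2\le\lambda BD'C$.

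\subsection{A Change of Unit and an Ansatz}

Under each hypothesis $a=\zeta/\psi$ is bounded. Replace $(X,p,k)$ by $(\psi X,\ p/\psi,\ (k-pa)/\psi)$, and replace the data $(B,C,D,Q,b,\sigma,x_0)$ by
\begin{equation}\label{unit}
\big(\psi(B+D'a),\ C+a,\ \psi D,\ Q/\psi^2,\ \psi(b+a'\sigma),\ \psi\sigma,\ \psi_0x_0\big).
\end{equation}
Put $\Gamma=\mu_1/\psi$. By It\^o's formula, \eqref{state}, \eqref{adj} and the condition $\Lambda=0$ become
\begin{equation}\label{fb}
\left\{\begin{array}{l}
dX=(B'u+b)\,dt+(CX+Du+\sigma)'dW,\\[2pt]
dp=-(C'k+QX)\,dt+k'dW,\qquad dY=Z'dW,\\[2pt]
\Lambda:=Ru+Bp+D'k-B(hY+\Gamma X+\mu_2)=0,
\end{array}\right.
\end{equation}
with $X_0=x_0$, $p_T=GX_T$ and $Y_T=X_T$. In a \emph{solution} of \eqref{fb}, the processes $u,k,Z$ belong to $L^2_\cF$, and $X,p,Y$ have square-integrable suprema.

Until the end of Section \ref{sec:bounds} all symbols, including $H$, refer to the new data. These satisfy \eqref{standing} with a smaller $\delta$. The new $H(m)$ equals the old $\psi^{-2}H(m\psi^2)$. Therefore (H2) and (H3), under which $a=0$, keep their form, with $\Gamma$ in place of $\mu_1\psi$. Under (H1) the new data satisfy $B=D'(\theta+a)$ and $C=a$. Since $d\log\psi=-(A+\frac12|a|^2)dt+a'dW$ in that case,
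\begin{equation}\label{chi}
\chi_t:=\int_0^tC'dW\quad\text{is a bounded process under (H1).}
\end{equation}

Call \eqref{fb} \emph{homogeneous} if $b$, $\sigma$ and $\mu_2$ vanish. Suppose that a solution of the homogeneous system has $X>0$, and write
\[
u=\alpha X,\qquad p=MX,\qquad Y=NX,\qquad\Sigma=C+D\alpha .
\]
With $U=k/X-M\Sigma$ and $V=Z/X-N\Sigma$, It\^o's formula gives the Riccati system
\begin{equation}\label{ric}
\left\{\begin{array}{l}
dM=-\big[MB'\alpha+U'\Sigma+C'(U+M\Sigma)+Q\big]dt+U'dW,\\[2pt]
dN=-\big[NB'\alpha+V'\Sigma\big]dt+V'dW,
\end{array}\right.
\end{equation}
while $\Lambda=0$ is equivalent to
\begin{equation}\label{alpha}
\alpha=H(M)\big[(\rho-1)B-D'(C+U/M)\big],\qquad\rho:=\frac{hN+\Gamma}{M}.
\end{equation}
A solution of \eqref{ric}--\eqref{alpha} is called \emph{regular} if $M$ and $N$ are positive, $\log M$ and $\log N$ are bounded, and $U$ and $V$ are BMO.

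\subsection{Solution on a Short Interval}

Consider \eqref{fb} on $[t_0,t_1]$ with the boundary conditions
\begin{equation}\label{bc}
X_{t_0}=x,\qquad p_{t_1}=\bar MX_{t_1}+\varphi,\qquad Y_{t_1}=\bar NX_{t_1}+\hat\varphi .
\end{equation}
Here $x$ is $\cF_{t_0}$-measurable, the other data are $\cF_{t_1}$-measurable, and $x,\varphi,\hat\varphi$ are square integrable. In the homogeneous system we also take $\varphi=\hat\varphi=0$. The following result uses only \eqref{standing} and the boundedness of the coefficients.

\begin{proposition}\label{local}
For every $L\ge1$ there is $\Delta>0$ with the following property. Suppose that $t_1-t_0\le\Delta$, that $\bar N>0$ with $\log\bar N$ bounded, and that $1/L\le\bar M\le L$ and $h\bar N\le L$. Then:
\begin{itemize}
\item[\rm(i)] System \eqref{fb}, \eqref{bc} has a unique solution.
\item[\rm(ii)] System \eqref{ric}--\eqref{alpha} has a regular solution on $[t_0,t_1]$ with terminal value $(\bar M,\bar N)$, such that every solution of the homogeneous system \eqref{fb}, \eqref{bc} satisfies $u=\alpha X$, $p=MX$ and $Y=NX$.
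\item[\rm(iii)] If $B,C,D,Q,R,\Gamma,\bar M,\bar N$ depend only on $W^1,\dots,W^{d_0}$, then so do $M$ and $N$, and $U^j=0$ for $j>d_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take any control $u$, and define $X,p,k,Y$ and $\Lambda$ by the homogeneous system, without imposing $\Lambda=0$. For $t\in[t_0,t_1]$ let $\Theta_t=X_t^2+\E_t\int_t^{t_1}|u|^2ds$. There is a constant $c$, depending only on the coefficients and $T$, such that
\begin{equation}\label{two}
\E_t\sup_{t\le s\le t_1}X_s^2\le c\,\Theta_t,\qquad\Theta_t\le c\,\E_t\Big[X_{t_1}^2+\int_t^{t_1}u'Ru\,ds\Big].
\end{equation}
The first inequality is the usual estimate for linear equations. For the second, \eqref{standing} gives
\[
|CX+Du|^2\ge\tfrac\delta2|u|^2-\tfrac12u'Ru-|C|^2X^2,\qquad 2XB'u\ge-\tfrac\delta4|u|^2-\tfrac4\delta|B|^2X^2 .
\]
So, for large $\kappa$, the drift of $e^{\kappa s}X_s^2$ is at least $e^{\kappa s}(\frac\delta4|u|^2-\frac12u'Ru)$. Integrating yields the claim.

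It\^o's formula for $pX$ gives
\[
p_tX_t+\E_t\int_t^{t_1}u'\Lambda\,ds=\E_t\Big[\bar MX_{t_1}^2+\int_t^{t_1}(QX^2+u'Ru)\,ds\Big]-\E_t\int_t^{t_1}u'B(hY+\Gamma X)\,ds .
\]
By \eqref{two}, the first term on the right is at least $\Theta_t/(cL)$. Since $hY_s=\E_s[h\bar NX_{t_1}]$, the second is at most $c'L\sqrt\Delta\,\Theta_t$ in absolute value. We can thus choose $\Delta$, depending on $L$ but not otherwise on the boundary data, so that
\begin{equation}\label{coer}
p_tX_t+\E_t\int_t^{t_1}u'\Lambda\,ds\ge\frac{\Theta_t}{2cL}.
\end{equation}
Taking $t=t_0$ and $x=0$, we see that the bounded linear operator $u\mapsto\Lambda$ on $L^2_\cF(t_0,t_1;\R^l)$ is coercive. It is bijective by the Lax--Milgram theorem. For general data the map $u\mapsto\Lambda$ is affine with this linear part, so it has exactly one zero.

(ii) In the rest of the proof constants may depend on $L$ and on the bound for $\log\bar N$. Take the solution of the homogeneous system with $x=1$. The estimate for linear BSDEs gives $p_t^2+Y_t^2\le c\Theta_t$. Combining it with \eqref{coer}, in which now $\Lambda=0$, we get
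\begin{equation}\label{dec}
\Theta_t\le cX_t^2,\qquad p_tX_t\ge X_t^2/c,\qquad|p_t|+|Y_t|\le c|X_t| .
\end{equation}
By continuity, the last two inequalities hold a.s.\ for all $t$ simultaneously.

Let $\tau_j=\inf\{t\ge t_0:X_t\le1/j\}\wedge t_1$ and $\tau=\lim_j\tau_j$. On $[t_0,\tau)$ define $M=p/X$, $N=Y/X$ and $\alpha=u/X$. These processes satisfy \eqref{ric}--\eqref{alpha}, and $M$, $1/M$ and $N$ are bounded by \eqref{dec}. Hence $|\alpha|+|\Sigma|\le c(1+|U|)$, and the drift of $M$ is bounded by $c(1+|U|^2)$. For large $\kappa$, the drift of the bounded process $e^{\kappa M}$ is therefore at least $|U|^2-c$. It follows that
\begin{equation}\label{bmo}
\E\Big[\int_{\varsigma\wedge\tau_j}^{\tau_j}|U|^2ds\,\Big|\,\cF_\varsigma\Big]\le c
\end{equation}
for all $j$ and all stopping times $\varsigma\ge t_0$. In particular $\int_{t_0}^\tau|\alpha|^2ds<\infty$ a.s. Thus
\[
X_t=\exp\Big(\int_{t_0}^t\big(B'\alpha-\tfrac12|\Sigma|^2\big)ds+\int_{t_0}^t\Sigma'dW\Big)
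\]
has a positive limit as $t\uparrow\tau$, and so $X>0$ on all of $[t_0,t_1]$.

By \eqref{bmo}, $U$, $\alpha$ and $\Sigma$ are BMO. The drift of $N^2$ is at least $\frac12|V|^2-c(1+|U|^2)$, so $V$ is BMO too. Jensen's inequality gives
\[
N_t=\E_t\big[\bar NX_{t_1}/X_t\big]\ge(\operatorname{ess\,inf}\bar N)\exp\E_t\int_t^{t_1}\big(B'\alpha-\tfrac12|\Sigma|^2\big)ds\ge1/c .
\]
The solution is therefore regular.

Now fix $t\in[t_0,t_1)$ and a square-integrable $\cF_t$-measurable $x$. Multiply the solution above by $x/X_t$ on $[t,t_1]$. The product is square integrable by \eqref{dec} and the conditional estimates for linear equations. By (i) it is the solution of the homogeneous system starting from $x$ at time $t$. This proves (ii), for every initial time.

(iii) We have just seen that $(M_t,N_t)=(p_t,Y_t)$ for the homogeneous solution starting from $1$ at time $t$. Consider on $[t,t_1]$ the filtration generated by $W^1,\dots,W^{d_0}$ up to time $t$ and by the increments of $W$ after $t$. Martingale representation holds in this filtration, so part (i) can be carried out in it. By uniqueness this produces the same solution. Hence $M_t$ and $N_t$ depend only on $W^1,\dots,W^{d_0}$. For $j>d_0$, the continuous semimartingale $M$ is then independent of $W^j$. Their covariation vanishes, which means that $U^j=0$.
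\end{proof}

\subsection{A Priori Bounds for Riccati System (\ref{ric})}\label{sec:bounds}

We use the following standard comparison argument. What matters is that its conclusion does not depend on $g$.

\begin{lemma}\label{comp}
Let $y$ be a bounded process on $[t_0,T]$ with $dy=-f\,dt+z'dW$ and $y_T\le c_0$. Suppose that $f\le c_1+g|z|$ on $\{y>c_0\}$, where $c_1\ge0$ is a constant and $g\ge0$ is BMO. Then $y\le c_0+c_1T$.
\end{lemma}

\begin{proof}
Let $\vartheta=gz/|z|$, with $\vartheta=0$ where $z=0$. Let $\mathbb Q$ be the equivalent measure under which $W-\int\vartheta\,ds$ is a Brownian motion. Fix $t$ and let $\tau=\inf\{s\ge t:y_s\le c_0\}\le T$. On $[t,\tau]$ the process $y_s+c_1s$ is a bounded local $\mathbb Q$-submartingale. Thus $y_t\le\E^{\mathbb Q}_ty_\tau+c_1T\le c_0+c_1T$.
\end{proof}

\begin{proposition}\label{bounds}
Assume {\rm(H1)}, {\rm(H2)} or {\rm(H3)}. There is a constant $L\ge1$, independent of $t_0$, such that every regular solution on $[t_0,T]$ with $M_T=G$ and $N_T=1$ satisfies
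\[
1/L\le M\le L,\qquad hN\le L .
\]
Under {\rm(H3)} this is asserted for solutions with $U^j=0$ for $j>d_0$.
\end{proposition}

\begin{proof}
Constants denoted by $c$ depend neither on $t_0$ nor on the solution. Constants denoted by $\kappa$ may depend on the solution.

Write $H=H(M)$. We have
\begin{equation}\label{H}
DHD'\preceq I,\qquad H\preceq\frac{1\vee M}{\delta}I,\qquad\text{and }\ H\preceq\frac M\delta I\ \text{ in the standard case.}
\end{equation}
Except possibly under (H3)(a) with $C=0$, we also have
\begin{equation}\label{BHB}
B'HB\le c,\qquad\text{and hence }\ |B'HD'w|\le c|w|\ \text{ for }w\in\R^d .
\end{equation}
Indeed, if $B=D'\theta$, then $B'HB\le|\theta|^2$. Under (H3)(b), $H$ is bounded. Under (H2), the Cauchy--Schwarz inequality in \eqref{acute} gives $B'HB\le\lambda^2|C|^2$.

Put $z_1=U/M$ and $z_2=V/N$. Then $d\log M=-f_1dt+z_1'dW$ and $d\log N=-f_2dt+z_2'dW$, where
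\begin{align*}
f_1&=B'\alpha+z_1'\Sigma+\tfrac12|z_1|^2+C'(z_1+\Sigma)+Q/M,\\
f_2&=B'\alpha+z_2'\Sigma+\tfrac12|z_2|^2 .
\end{align*}
When we study a process $y$ with $dy=-f\,dt+z'dW$, we write $f\doteq\bar f$ if
\[
|f-\bar f|\le\kappa(1+|z_1|+|z_2|)\,|z| .
\]
Since $z_1$ and $z_2$ are BMO, we may then replace $f$ by $\bar f$ in Lemma \ref{comp}. Note that $|\Sigma|\le\kappa(1+|z_1|)$, so $z'\Sigma\doteq0$.

\medskip
\noindent\emph{Step 1: $hN\le c(1+M)$.}

\emph{Under} (H1), let $y=\log N-\log M-\chi$, so that $z=z_2-z_1-C$. Then
\[
f=z'\Sigma+\tfrac12\big(|z_2|^2-|z_1+C|^2\big)+\tfrac12|C|^2-Q/M\doteq\tfrac12|C|^2-Q/M\le c .
\]
Lemma \ref{comp} and \eqref{chi} give $N\le cM$.

For the other two cases, let $y=\log N-\gamma\log M+\text{const}$, where $0<\gamma\le1$. Then $z=z_2-\gamma z_1$ and
\begin{equation}\label{fgamma}
f\doteq(1-\gamma)B'\alpha-\gamma C'(z_1+\Sigma)-\gamma Q/M-\tfrac12\gamma(1-\gamma)|z_1|^2 .
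\end{equation}

\emph{Under} (H2), take $\gamma=\lambda/(1+\lambda)$ and $\ell=(1-\gamma)B-\gamma D'C$. The terms of \eqref{fgamma} that contain $\alpha$ add up to $\ell'\alpha$. By \eqref{alpha}, \eqref{H} and \eqref{BHB},
\[
\ell'\alpha\le\rho\,\ell'HB+c(1+|z_1|).
\]
Condition \eqref{acute} says that $\ell'HB\le0$. Hence $\rho\,\ell'HB\le(\Gamma/M)\,\ell'HB$. The last quantity is nonpositive if $\mu_1\ge0$, and it is at most $c$ in the standard case. So the right side of \eqref{fgamma} is at most
\[
c(1+|z_1|)-\tfrac12\gamma(1-\gamma)|z_1|^2\le c .
\]
Lemma \ref{comp} gives $N\le cM^\gamma$.

\emph{Under} (H3) we show that $hN\le M$. This is the counterpart of the estimate $J\ge1$ in \cite{HJZ}. We may assume $h>0$. Take $\gamma=1$ and $y=\log(hN/M)$, so that $y_T\le0$ and $\rho=e^y+\Gamma/M$. Put $w=HD'C$ and $q=C'Dw$. The first $d_0$ entries of $C-Dw$ vanish, and so do the remaining entries of $z_1$. Therefore
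\[
C'(z_1+\Sigma)=(C-Dw)'(C+z_1)+(\rho-1)B'w=|C|^2-q+(\rho-1)B'w,
\]
and
\begin{equation}\label{Xi}
f\doteq-(e^y-1)B'w-\Xi,\qquad\Xi:=|C|^2-q+\frac{Q+\Gamma B'w}{M}.
\end{equation}

We claim that $\Xi\ge0$. In case (b) this follows from $q\le|C|^2$ and the hypothesis. In case (a), observe that $q=w'Rw/M+|Dw|^2$. If $q=0$, then $w=0$ and the claim is clear. Otherwise, test the matrix inequality in (a) on $w$:
\[
Q|Dw|^2+|C|^2w'Rw+q\,\Gamma B'w\ge0 .
\]
Here $|Dw|^2\le q$. Moreover $q^2\le|C|^2|Dw|^2$, so that
\[
|C|^2w'Rw=M|C|^2\big(q-|Dw|^2\big)\le Mq\big(|C|^2-q\big).
\]
Substituting these two bounds gives $qM\,\Xi\ge0$, and the claim follows.\footnote{The corresponding step in the arXiv version of \cite{HJZ} uses $|C|^2D'D/l\succeq D'CC'D$, which fails for $D=I$, $C\ne0$ and $l\ge2$. The present argument does not need that inequality.}

As $y$ and $B'w$ are bounded, the right side of the first relation in \eqref{Xi} is at most $\kappa y$ on $\{y>0\}$. Apply Lemma \ref{comp} to $e^{\kappa t}y_t$ with $c_0=c_1=0$. We obtain $y\le0$.

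\medskip
\noindent\emph{Step 2: $M\le c$.}

For $w\in\R^d$ let $e(w)=B+D'(C+w)$. By \eqref{alpha}, $f_1=F(z_1)$, where
\[
F(w)=\rho\,e(w)'HB+\frac QM-e(w)'He(w)+|C|^2+2C'w+\tfrac12|w|^2 .
\]
This is a quadratic polynomial in $w$ whose coefficients are bounded by some $\kappa$. For $y=\log M$ we thus have $f\doteq F(0)$. On $\{M>1\}$, Step 1 gives $|\rho|\le c$, and then $F(0)\le c$ by \eqref{BHB}. In the remaining case, (H3)(a) with $C=0$, we use $hN\le M$ and \eqref{H} instead:
\[
F(0)=(\rho-1)B'HB+Q/M\le|\Gamma||B|^2/\delta+Q\qquad\text{on }\{M>1\}.
\]
Lemma \ref{comp} gives $M\le c$. Consequently $hN\le c$ and $H\preceq cI$.

\medskip
\noindent\emph{Step 3: $M\ge1/c$.}

Let $\epsilon=1$ under (H1) and $\epsilon=0$ otherwise. For $y=-\log M-\epsilon\chi$ we have $z=-(z_1+\epsilon C)$, and so $f\doteq-F(-\epsilon C)$. By Step 2, \eqref{chi} and Lemma \ref{comp}, it is enough to prove that
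\begin{equation}\label{low}
\rho\,e(-\epsilon C)'HB+Q/M\ge-c .
\end{equation}
In the standard case $|\rho|H\preceq\delta^{-1}(hN+|\Gamma|)I\preceq cI$, and \eqref{low} follows.

Outside the standard case, $\rho\ge0$ under (H1) and (H2). Under (H1) we have $e(-C)=B$. Under (H2) we have $e(0)'HB\ge0$ by \eqref{acute}. In both cases the left side of \eqref{low} is nonnegative. Under (H3)(b) it equals
\[
\frac{hN}{M}\,e(0)'HB+\frac{Q+\Gamma e(0)'HB}{M}.
\]
The first term is bounded because $hN\le M$, and the second is nonnegative by hypothesis.
\end{proof}

\subsection{Equilibrium Controls}

We can now prove our main result, which is stated for the original problem \eqref{state}--\eqref{cost}.

\begin{theorem}\label{main}
Assume \eqref{standing} and one of {\rm(H1)}, {\rm(H2)}, {\rm(H3)}. Then, whatever the horizon $T$, there is exactly one equilibrium $u^*\in L^2_\cF(0,T;\R^l)$ for each $x_0\in\R$. It has the form
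\[
u^*=\psi\alpha X^*+\beta .
\]
Here $\alpha$ is given by \eqref{alpha}, for a regular solution on $[0,T]$ of the Riccati system \eqref{ric} with data \eqref{unit} and terminal value $(G,1)$. The process $\beta$ does not depend on $x_0$, and it vanishes if $b$, $\sigma$ and $\mu_2$ do.
\end{theorem}

\begin{proof}
By Proposition \ref{char}, equilibria correspond exactly to solutions of \eqref{fb} on $[0,T]$ with $X_0=x_0$, $p_T=GX_T$ and $Y_T=X_T$, all in the new unit. Take $L$ from Proposition \ref{bounds}, enlarged if necessary so that $1/L\le G\le L$ and $h\le L$. Take the corresponding $\Delta$ from Proposition \ref{local}, and a partition $0=s_0<\dots<s_n=T$ of mesh at most $\Delta$.

Proposition \ref{local} gives a regular solution on $[s_{n-1},T]$. Suppose that it has been extended to $[s_i,T]$. By Proposition \ref{bounds}, $(M_{s_i},N_{s_i})$ is an admissible terminal value in Proposition \ref{local}, with the same $L$. So the solution extends to $[s_{i-1},T]$. Under (H3), Proposition \ref{local}(iii) provides the required property of $U$ at each step. After $n$ steps we have a regular solution on $[0,T]$.

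Put $\varphi_n=\hat\varphi_n=0$. Going backwards, let $(\varphi_{i-1},\hat\varphi_{i-1})$ be the initial value of $(p,Y)$ for the solution of \eqref{fb} on $[s_{i-1},s_i]$ with $X_{s_{i-1}}=0$ and
\begin{equation}\label{link}
p_{s_i}=M_{s_i}X_{s_i}+\varphi_i,\qquad Y_{s_i}=N_{s_i}X_{s_i}+\hat\varphi_i .
\end{equation}
By linearity and Proposition \ref{local}(ii), any solution on $[s_{i-1},s_i]$ that satisfies \eqref{link} at index $i$ also satisfies it at index $i-1$.

Now start from $x_0$ and solve successively on $[s_0,s_1],\dots,[s_{n-1},s_n]$ with the terminal conditions \eqref{link}. The pieces agree at the partition points, so they form a solution on $[0,T]$. Conversely, any solution on $[0,T]$ satisfies \eqref{link} for all $i$, by backward induction. By Proposition \ref{local}(i) it coincides with ours on each subinterval in turn.

Finally, return to the original unit, and let $(u^0,X^0)$ be the equilibrium and its state for $x_0=0$. The difference of two solutions solves the homogeneous system. Hence $u^*-u^0=\alpha\psi(X^*-X^0)$, and we take $\beta=u^0-\psi\alpha X^0$.
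\end{proof}

\begin{remark}
Case (i) of \cite[Theorem 4.4]{HJZ} falls under (H2). That case requires $B=\lambda D'C$, $G\ge h$ and a matrix inequality, and \eqref{acute} replaces all three. Cases (ii) and (iii) fall under (H3) with $d_0=0$. The matrix inequality in (H3)(a) is weaker than that of \cite{HJZ}, where $QD'D+|C|^2R$ is divided by $l$. Finally, \cite[Theorem 5.4]{HJZ} falls under (H1) with $\zeta=0$ and $D=I$.
\end{remark}

\subsection{An Example without Equilibrium}

Let $d=2$ and $l=1$, let $R\ge0$ be a constant, and consider
\begin{equation}\label{exmodel}
dX=Bu\,dt+u\,dW^1+X\,dW^2,\qquad J=\frac12\operatorname{Var}_t(X_T)+\frac R2\,\E_t\int_t^Tu^2ds .
\end{equation}
For deterministic $B$ this is case (ii) of \cite[Theorem 4.4]{HJZ} if $R>0$, and case (iii) if $R=0$. By (H3), there is a unique equilibrium for every bounded $B$ that depends only on $W^1$. The situation changes when $B$ depends on $W^2$.

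\begin{theorem}\label{ex1}
Let $T=2+\pi^2/6$ and $R\ge0$. There is a bounded process $B\ge0$, depending only on $W^2$, for which \eqref{exmodel} has no equilibrium for any $x_0\ne0$.
\end{theorem}

Since $D'C=0$ here, \eqref{acute} cannot be relaxed to $B'H(m)D'C\ge0$. Nor can $C=0$ in (H1) be relaxed to $D'C=0$, or the condition on $C-DH(m)D'C$ be removed from (H3).

\begin{proof}
We construct $B$ together with a solution of \eqref{ric} on $(0,T]$ that is driven by $W^2$ alone. Writing $U,V$ for the second components, the system is
\[
dM=-(MB\alpha+M+2U)\,dt+U\,dW^2,\quad dN=-(NB\alpha+V)\,dt+V\,dW^2,\quad\alpha=B\,\frac{N-M}{R+M}.
\]

\emph{A block.} Consider an interval $[s-2\tau,s]$, where $M_s$ and $N_s$ are positive constants, and let $\rho_s=N_s/M_s$. Put $\Phi=\exp(W^2_{s-\tau}-W^2_{s-2\tau}-\tau/2)$, and let $E$ be an event determined by $\Phi$. Set $B=0$ on the first half of the interval and $B=\bar B\id_E$ on the second half, with $\bar B$ constant.

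On the second half take $U=V=0$, so that the system is an ordinary differential equation. It gives $N_{s-r}/M_{s-r}=\rho_se^{-r}$. Hence $\alpha$ is bounded and the solution exists on the whole half. We obtain $N_{s-\tau}=\Upsilon N_s$ and $M_{s-\tau}=e^\tau\Upsilon M_s$. Here $\Upsilon=1$ off $E$, and on $E$ it equals the constant $\kappa$ given by
\begin{equation}\label{kappa}
\log\kappa=\bar B^2\int_0^\tau(\rho_se^{-r}-1)\frac{M_{s-r}}{R+M_{s-r}}\,dr .
\end{equation}
On the first half $\alpha=0$ and the equations are linear. Their initial values are again constants:
\begin{equation}\label{block}
N_{s-2\tau}=N_s\,\E[\Phi\Upsilon],\qquad M_{s-2\tau}=e^\tau M_s\,\E[\Phi^2\Upsilon].
\end{equation}
We place blocks $0,1,2,\dots$ one after another, going backwards from $T$, with $\tau_0=1$ and $\tau_j=1/(2j^2)$ for $j\ge1$. Together they fill $(0,T]$.

\emph{Block $0$.} Here $M_T=N_T=1$. Take $E=\{\Phi>1/20\}$. On $E$ we have $M\ge N\ge\kappa$ during the second half, so \eqref{kappa} gives $\log\kappa\le-\bar B^2e^{-1}\kappa/(R+\kappa)$. Thus $\kappa\to0$ as $\bar B\to\infty$. The ratio $N/M$ at the left endpoint then tends to
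\[
e^{-1}\,\E[\Phi\id_{E^c}]\big/\E[\Phi^2\id_{E^c}]\ge20/e>4 .
\]
Fix $\bar B$ so that this ratio is at least $4$, and let $m_0>0$ be the value of $M$ at the left endpoint.

\emph{Blocks $j\ge1$.} Take $E=\{\Phi\le1/8\}$. A Gaussian tail estimate gives $q_j:=\E[\Phi\id_E]\ge e^{-cj^2}$. We can therefore choose one constant $\bar B$, common to all these blocks, with
\[
\bar B^2\,2^{j-1}\tau_j\,\frac{m_0}{R+m_0}\ge\log\frac{16}{q_j}\qquad\text{for all }j\ge1 .
\]
We claim that $N/M\ge2^{j+1}$ and $M\ge m_0$ at the right endpoint $s$ of block $j$. This is true for $j=1$. Assume it for $j$. Since $e^{\tau_j}<2$, we have $\rho_se^{-r}-1\ge2^{j-1}$ and $M_{s-r}\ge m_0$ in \eqref{kappa}. So $\kappa q_j\ge16$, and
\[
\E[\Phi\Upsilon]\ge\kappa q_j\ge16,\qquad1\le\E[\Phi^2\Upsilon]\le\frac{\kappa q_j}{8}+2\le\frac{\kappa q_j}{4}.
\]
By \eqref{block}, crossing the block backwards at least doubles $N/M$ and does not decrease $M$. This proves the claim. It also shows that each of these blocks multiplies $N$ by at least $16$.

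\emph{Conclusion.} Suppose that an equilibrium exists. By Proposition \ref{char} it gives a solution of \eqref{fb}. On each interval $[s,T]$ with $s>0$, the processes $\log M$, $\log N$ and $\alpha$ are bounded. So the feedback $u=\alpha X$, together with $p=MX$ and $Y=NX$, solves \eqref{fb} there from any initial time and any square-integrable initial state. (The processes $k$ and $Z$ belong to $L^2_\cF$ by It\^o's formula for $p^2$ and $Y^2$ and localization.) Apply Proposition \ref{local}(i) backwards along a fine partition of $[s,T]$. It shows that the equilibrium satisfies $Y_s=N_sX_s$.

Let $s\downarrow0$ along the endpoints of the blocks. Then $N_s\to\infty$, whereas $X_s\to x_0\ne0$ and $Y_s\to\E X_T$. This is a contradiction.
\end{proof}

\section{Mean--Variance Equilibrium Strategies with Random Interest Rate}

Consider a market with interest rate $r$ and $l\le d$ stocks, whose excess returns are $B$ and whose volatility matrix is $D'$. The processes $r,B,D$ are bounded and $D'D\succeq\delta I$. The market is incomplete if $l<d$. With the risk premium $\theta=D(D'D)^{-1}B$, the wealth equation and the objective are
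\begin{equation}\label{market}
dX=(rX+\theta'Du)\,dt+(Du)'dW,\qquad J=\tfrac12\operatorname{Var}_t(X_T)-(\mu_1x_t+\mu_2)\E_tX_T,
\end{equation}
where $\mu_1\ge0$ and $\mu_2\in\R$. Now $\psi_t=\E_te^{\int_t^Tr\,ds}$ is the expected growth factor of the bank account, and $a=\zeta/\psi$ is its volatility.

\subsection{Equilibrium Strategy}

\begin{theorem}\label{mv}
If $a$ is bounded, then \eqref{market} has exactly one equilibrium strategy for each $x_0$, whatever the horizon. With $(M,U)$, $N$ and $\beta$ as in Theorem \ref{main}, it is
\[
u^*=(D'D)^{-1}D'\Big[\frac{N-M+\mu_1/\psi}{M}\,(\theta+a)-a-\frac UM\Big]X^*+\beta .
\]
If $\mu_2=0$ and $x_0>0$, then $\beta=0$ and the equilibrium wealth stays positive.
\end{theorem}

\begin{proof}
Hypothesis (H1) holds with $A=r$, $Q=0$, $R=0$ and $G=h=1$. The formula is \eqref{alpha} written with the data \eqref{unit}. When $\beta=0$, the wealth is $x_0$ times a stochastic exponential.
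\end{proof}

\begin{remark}
Suppose that $r_t=f(t,S_t)$, where $f$ is bounded and Lipschitz in its second argument, uniformly in $t$, and $S$ is a diffusion with Lipschitz coefficients and bounded volatility. The Malliavin derivative then satisfies $\E_t|\mathcal D_tr_s|\le c$ for $t\le s$, and the Clark--Ocone formula gives $\zeta_t=\E_t[e^{\int_t^Tr\,ds}\int_t^T\mathcal D_tr_s\,ds]$; see \cite{N}. So $a$ is bounded. No regularity is required of $\theta$ or $D$.
\end{remark}

\subsection{An Example without Equilibrium}

The condition on $a$ cannot be omitted, even in a complete market.

\begin{theorem}\label{ex2}
Let $d=l=1$, $D=1$, $T=2$ and $\mu_2=0$. There are $\mu_1>0$ and bounded adapted processes $r\ge0$ and $\theta$ for which \eqref{market} has no equilibrium for any $x_0\ne0$.
\end{theorem}

\begin{proof}
We first construct two bounded continuous martingales $\psi$ and $\nu$ on $[0,1]$. Divide $[0,1)$ into infinitely many consecutive intervals. On each such interval $[t',t'')$, the integral $\int_{t'}^\cdot(t''-s)^{-1/2}dW_s$ is a deterministic time change of a Brownian motion on $[0,\infty)$. Fix a large constant $K>3$, and let $\psi_0=2$ and $\nu_0=K$.

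A \emph{round} occupies four consecutive intervals. In each of them one of the two processes follows that Brownian motion until it is stopped, and the other stays constant:
\begin{enumerate}
\item $\psi$ moves from $2$ until it hits $3$ (success) or $1$;
\item $\nu$ moves from $K$ until it hits $3$ (success) or $K+1$;
\item $\psi$ moves from $3$ until it hits $2$ (success) or $4$;
\item $\nu$ moves from $3$ until it hits $K$ (success) or $2$.
\end{enumerate}
Rounds are repeated until the first failure, which occurs a.s. After it both processes stay constant. Thus $1\le\psi\le4$, $2\le\nu\le K+1$ and $\langle\psi,\nu\rangle=0$.

Let $\mu_1=16(K+1)$, and put $r=\theta=0$ on $[0,1)$. On $[1,2]$ put $r=\log\psi_1$, and let $\theta\ge0$ be the $\cF_1$-measurable value determined by
\[
\kappa:=1+\mu_1\theta^2\int_0^1e^{-rs}ds=\frac{\mu_1}{\psi_1^2\,(\nu_1-1/\psi_1)} .
\]
The right side lies in $[1,\mu_1]$, so $\theta$ is well defined and bounded. The solution of \eqref{psi} equals our $\psi$ on $[0,1]$. On $[1,2]$ it equals $e^{r(2-t)}$, with $\zeta=0$.

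Suppose that an equilibrium exists, and use the notation of Section 3. By Proposition \ref{char}, $\Lambda=0$. On $[1,2]$ we have $p=\psi Y$ and $k=\psi Z$, so this condition reads $Z=\mu_1\theta X$. Under the risk-neutral measure, the $\cF_1$-conditional mean of $X_t$ is $e^{r(t-1)}X_1$, and $Y$ has drift $-\mu_1\theta^2X$. Taking conditional means in $Y_2=X_2$, we find $Y_1=\psi_1\kappa X_1$. Hence
\[
p_1=\psi_1^2\kappa X_1,\qquad\eta_1=Y_1+\mu_1X_1=\nu_1p_1 .
\]

On $[0,1]$ the processes $X$, $p$ and $\eta$ are square-integrable martingales, and $\Lambda=0$ reads $dp=\eta\,d\psi$. Then $\langle\nu,p\rangle=0$, so $\nu p$ is a martingale. It agrees with $\eta$ at time $1$, and hence on all of $[0,1]$. Consequently
\[
p_t=p_0\exp\Big(\int_0^t\nu\,d\psi-\frac12\int_0^t\nu^2d\langle\psi\rangle\Big).
\]
Here $p_0\ne0$, since otherwise $X_1=0$ and $x_0=0$.

Let $\tau$ be the exit time of a Brownian motion from $(-1,1)$. For $\lambda>0$, the expectation of $e^{-\lambda^2\tau}$ over the event of exit through a prescribed endpoint is $1/(2\cosh(\sqrt2\lambda))$. Moves 2 and 4 each succeed with probability $1/(K-2)$. By independence, at the end $t_j$ of the $j$th round,
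\[
\E p_{t_j}^2\ge p_0^2\left(\frac{e^{2K}}{2\cosh(\sqrt2K)}\cdot\frac{e^{-6}}{2\cosh(3\sqrt2)}\cdot\frac1{(K-2)^2}\right)^{j}.
\]
Since $2>\sqrt2$, the base exceeds $1$ when $K$ is large. This contradicts $\E p_1^2<\infty$.
\end{proof}

\section{Concluding Remarks}

For a scalar state, the flow of FBSDEs in \cite{HJZ} is uniquely solvable on every horizon for three classes of random coefficients, and it may have no solution outside them. Our hypotheses are sufficient, and we do not claim that they are necessary. It would be useful to know the weakest regularity of the interest rate under which Theorem \ref{mv} holds; Theorem \ref{ex2} shows that some is needed. We have not treated a multidimensional state. There the Riccati unknowns are non-symmetric matrices, and the logarithmic estimates of Section \ref{sec:bounds} have no evident analogue.

\begin{thebibliography}{99}

\bibitem{BMZ} T. Bj\"ork, A. Murgoci and X. Y. Zhou, Mean--variance portfolio optimization with state-dependent risk aversion, \emph{Math. Finance}, 24 (2014), 1--24.

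\bibitem{H} Y. Hamaguchi, Small-time solvability of a flow of forward--backward stochastic differential equations, arXiv:1902.11178.

\bibitem{HHL} Y. Hu, J. Huang and X. Li, Equilibrium for time-inconsistent stochastic linear--quadratic control under constraint, arXiv:1703.09415.

\bibitem{HJZ} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear--quadratic control, \emph{SIAM J. Control Optim.}, 50 (2012), 1548--1572; arXiv:1111.0818.

\bibitem{HJZ2} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear--quadratic control: characterization and uniqueness of equilibrium, \emph{SIAM J. Control Optim.}, 55 (2017), 1261--1279; arXiv:1504.01152.

\bibitem{K} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Forward--backward stochastic linear--quadratic optimal controls: equilibrium strategies and non-symmetric Riccati equations, arXiv:2504.14288.

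\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward--backward SDEs: a unified approach, \emph{Ann. Appl. Probab.}, 25 (2015), 2168--2214.

\bibitem{N} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{S} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econom. Stud.}, 23 (1955), 165--180.

\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear--quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.}, 31 (2021), 460--499.

\bibitem{T} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.}, 42 (2003), 53--75.

\bibitem{W} T. Wang, Uniqueness of equilibrium strategies in dynamic mean--variance problems with random coefficients, arXiv:1802.01078.

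\bibitem{WW} J. Wei and T. Wang, Time-consistent mean--variance asset--liability management with random coefficients, \emph{Insurance Math. Econom.}, 77 (2017), 84--96.

\bibitem{Y} J. Yong, Linear--quadratic optimal control problems for mean-field stochastic differential equations: time-consistent solutions, \emph{Trans. Amer. Math. Soc.}, 369 (2017), 5467--5523.

\end{thebibliography}

\end{document}
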